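\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\CC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\mx}{\mathrm{max}_2}
\newcommand{\fa}{\mathsf a}
\newcommand{\fb}{\mathsf b}
\newcommand{\fc}{\mathsf c}
\newcommand{\fm}{\mathsf m}
\newcommand{\fz}{\mathsf z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
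\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Least Lipschitz Certificates for Positively Weighted
Networks Approximating Max-Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layered network with nonnegative weight matrices $W_1,\ldots,W_m$
and separable averaged activation operators has Lipschitz constant
$\|W_m\cdots W_1\|$, and no smaller constant can be deduced from its
weights. We ask how large this certificate must be if the network, of
any depth and width, is to approximate the maximum of two numbers in
$[0,1]$ to within $\eps$. For the class of convex-concave activation
functions, which contains most of the standard ones, the answer is
$\Theta(1/\eps)$. For arbitrary proximal activation functions, or for
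soft thresholding alone, it is $\exp(\Theta(\sqrt{\ln(1/\eps)}))$,
with a constant in the exponent asymptotically between $1.17$ and
$1.49$. The same rate holds for every order statistic. When the
averagedness constant $\alpha$ exceeds $1/2$, the maximum can be
computed exactly, and the least certificate for doing so is of order
$1/(2\alpha-1)$.
\end{abstract}

\section{Introduction}

Lipschitz constants have served to quantify the robustness of neural
networks since \cite{Szeg14}. They are usually estimated from the
weights and from bounds on the slopes of the activation functions
\cite{Comb20,Fazl19,Syed25,Xusi24}. Combettes and Pesquet showed that
this task has an ideal solution for the following class of networks.
Recall that a function $\varrho\colon\RR\to\RR$ is $\alpha$-averaged
if and only if its difference quotients lie in $[1-2\alpha,1]$.

\begin{model}
\label{m:1}
Let $\alpha\in\left]0,1\right]$, let $m\geq 1$, and let
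$N=N_0,N_1,\ldots,N_m=1$ be strictly positive integers. For every
$i\in\{1,\ldots,m\}$, let $W_i\in\RR^{N_i\times N_{i-1}}$ have
nonnegative entries, let $b_i\in\RR^{N_i}$, and let
$R_i\colon(\xi_k)_k\mapsto(\varrho_{i,k}(\xi_k))_k$, where each
$\varrho_{i,k}\colon\RR\to\RR$ is $\alpha$-averaged. Set
\begin{equation}
T=T_m\circ\cdots\circ T_1,\quad\text{where}\quad
T_i\colon x\mapsto R_i(W_ix+b_i).
\end{equation}
The space $\RR^N$ is equipped with the $\ell^\infty$ norm, and the
\emph{certificate} of the network is
\begin{equation}
\vartheta=\|W_m\cdots W_1\|=W_m\cdots W_1\one,
\quad\text{where}\quad\one=(1,\ldots,1).
\end{equation}
The network is \emph{proximal} if it conforms to this model with
$\alpha=1/2$, that is, if its activation functions are increasing and
nonexpansive.
\end{model}

By \cite[Proposition~5.10]{Comb20}, $\vartheta$ is a Lipschitz
constant of $T$. Since $\Id$ is among the allowed activation
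functions, no method which relies on the weights and on these slope
bounds can return less. This property has motivated the training of
positively weighted networks \cite{Neac20}. However, it says nothing
about the functions which can be obtained with a given value of
$\vartheta$.

Max-pooling is the natural test. It is increasing and nonexpansive,
and it belongs to the general framework of
\cite[Remark~3.6]{Comb20}. It is not separable, and
\cite[Example~5.11]{Comb20} shows that separability cannot be dropped
from the above result. One may then try to rebuild max-pooling from
separable layers. We ask what this does to the certificate. In other
words, we study
\begin{equation}
\label{e:Gamma}
\Gamma_\alpha(f,\eps)=\inf\Big\{\vartheta~\Big|~
T\;\text{conforms to Model~\ref{m:1} and}\;
\sup_{x\in[0,1]^N}|Tx-f(x)|\leq\eps\Big\}
\end{equation}
when $f$ is a maximum or another order statistic. The depth, the
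widths, and the activation functions are all free.

Earlier work treats the sign and the size of the weights separately.
With sigmoidal or threshold activation functions, positively weighted
networks approximate every continuous increasing function
\cite{Dani10,Miku22}, but no control of $\vartheta$ is provided. With
ReLU activation functions they cannot approximate the maximum of two
numbers \cite{Baka25}, an obstruction which disappears once the capped
ReLU is allowed. For weights of arbitrary sign, the loss of
expressivity caused by norm constraints is studied in
\cite{Anil19,Hust18,Neum23}, and \cite[Theorem~3.6]{Zhan22} shows that
order statistics cannot be approximated when every weight matrix has
$\ell^\infty$ operator norm at most $1$. For two inputs, this
obstruction disappears when the product of the norms is allowed to be
$2$. To our knowledge, \eqref{e:Gamma} has not been considered before.
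Our results are as follows.
\begin{itemize}
\item
No family of proximal networks approximates max-pooling with bounded
certificates. The least certificate is
$\exp(\Theta(\sqrt{\ln(1/\eps)}))$, which grows faster than every
power of $\ln(1/\eps)$ and more slowly than every power of $1/\eps$.
\item
The upper bound is constructive. It can be achieved with soft
thresholding alone, and it extends to every increasing continuous
piecewise affine function.
\item
With convex-concave activation functions, the least certificate is of
order $1/\eps$, and going beyond three layers does not improve this
order.
\item
The value $\alpha=1/2$ is a threshold: for every $\alpha>1/2$, the
maximum of two numbers has an exact representation, whose least
certificate is of order $1/(2\alpha-1)$.
\end{itemize}
The lower bounds come from convex functionals which no layer can
increase. This general pattern underlies the convex complexity
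measures of \cite{Hrub10} and the second-order variation argument of
\cite{Hust18}; the work here consists in finding suitable functionals.
The upper bound uses digit expansions, and the balance between the
number of digits and the bases recalls Behrend's construction
\cite{Behr46}.

Section~\ref{sec:2} describes the case of two inputs.
Section~\ref{sec:3} collects the structural properties of proximal
networks. The lower bounds are stated in Section~\ref{sec:4} and the
constructions in Section~\ref{sec:5}. All proofs are in the
appendices.

\section{Preview of the results for two inputs}
\label{sec:2}

Set $\mx\colon(\xi_1,\xi_2)\mapsto\max\{\xi_1,\xi_2\}$. If one
negative weight is allowed, the identity
$\mx(\xi_1,\xi_2)=\xi_2+\max\{0,\xi_1-\xi_2\}$ gives a network for
which the constant of \cite[Corollary~5.7]{Comb20} equals $2$. With
nonnegative weights, the obvious approach is to treat each level of
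the output separately.

\begin{example}
\label{ex:1}
Let $n\geq 1$ be an integer, set $\varrho=\proj_{[0,1/n]}$, and
consider the three-layer network
\begin{equation}
T\colon(\xi_1,\xi_2)\mapsto\sum_{k=0}^{n-1}
\varrho\big(\varrho(\xi_1-k/n)+\varrho(\xi_2-k/n)\big).
\end{equation}
For $x\in[0,1]^2$, the $k$th term equals $\varrho(\mx(x)-k/n)$ for all
but at most one $k$, and the remaining term exceeds this value by at
most $1/(2n)$. Hence the error is at most $\eps=1/(2n)$, and
$\vartheta=2n=1/\eps$.
\end{example}

We shall see that, up to a constant factor, no combination of ReLU,
capped ReLU, or sigmoidal neurons improves on Example~\ref{ex:1}.
Other proximal activation functions do much better. For every integer
$d\geq 1$, we prove that
\begin{equation}
\label{e:preview}
\Gamma_{1/2}\big(\mx,\tfrac18\,2^{-d(d+1)/2}\big)\geq
\frac{2^d-1}{2d+1}
\quad\text{and}\quad
\Gamma_{1/2}\big(\mx,4\cdot 3^{-d(d+1)/2}\big)\leq 8d^2\,3^d.
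\end{equation}
The gain comes from the fact that a staircase has the same Lipschitz
constant as a single step, so that one neuron can serve many levels.
The sum of two staircases determines their maximum when they are
within one step of each other. We bring them to this position by means
of a coarser approximation of the maximum, which enters with a small
weight if the steps are far apart. The integer $d$ counts the scales
in this recursion. Each scale costs a factor $3$ in our construction,
and the first inequality in \eqref{e:preview} shows that a factor $2$
is essentially unavoidable.

\section{Structure of proximal networks}
\label{sec:3}

\subsection{Notation}

The word ``increasing'' is used in the wide sense, $\RR^N$ is ordered
componentwise, and $u^+=\max\{u,0\}$. We denote by $\mathscr R$ the
class of increasing nonexpansive functions from $\RR$ to $\RR$. These
are the proximity operators on $\RR$ \cite[Lemma~A.1]{Comb20}, and
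$\Id-\varrho\in\mathscr R$ whenever $\varrho\in\mathscr R$.

We denote by $\mathscr S$ the class of \emph{convex-concave} functions
in $\mathscr R$, that is, those which are convex to the left and
concave to the right of some point in $[-\infty,+\infty]$. It contains
the ReLU, leaky ReLU, capped ReLU, ELU, softplus, logistic, and
hyperbolic tangent functions. It does not contain the soft thresholder
$\soft=\Id-\proj_{[-1,1]}$. Both $\mathscr R$ and $\mathscr S$ contain
$\Id$ and the constants, and both are stable under the operations
\begin{equation}
\label{e:scale}
\varrho\mapsto\gamma^{-1}\varrho(\lambda\,\cdot\,+c),
\quad\text{where}\quad 0<\lambda\leq\gamma\quad\text{and}\quad
c\in\RR.
\end{equation}

Let $\CC_0=\{\xi_1,\ldots,\xi_N\}$ be the set of coordinate functions
on $\RR^N$, and set
\begin{equation}
\label{e:C}
(\forall i\geq 1)\quad
\CC_i=\big\{\varrho\circ G~\big|~\varrho\in\mathscr R,\;
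G\in\conv\CC_{i-1}\big\}
\quad\text{and}\quad\CC=\bigcup_{i\geq 0}\CC_i.
\end{equation}
Since $\conv\CC_{i-1}\subset\CC_i$, the set $\CC$ is convex. Its
elements are increasing and nonexpansive. In view of \eqref{e:scale},
for every $\gamma>0$, the sets $(\gamma\CC_i)_{i\geq 0}$ obey the same
recursion as $(\CC_i)_{i\geq 0}$.

\subsection{A maximum principle}

\begin{proposition}
\label{p:1}
Let $\gamma>0$ and $m\geq 1$. A function is realized by an $m$-layer
proximal network with certificate at most $\gamma$ if and only if it
lies in $\gamma\CC_m$.
\end{proposition}

We say that $\Phi\colon\gamma\CC\to\RR$ is \emph{dissipative} if
\begin{equation}
\label{e:diss}
(\forall\varrho\in\mathscr R)(\forall G\in\gamma\CC)\quad
\Phi(\varrho\circ G)\leq\Phi(G).
\end{equation}

\begin{proposition}
\label{p:2}
Let $\gamma>0$, let $\Phi\colon\gamma\CC\to\RR$ be convex, and set
$\mu=\max_{1\leq l\leq N}\Phi(\gamma\xi_l)$.
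\begin{enumerate}
\item
If $\Phi$ is dissipative, then $\Phi\leq\mu$ on $\gamma\CC$.
\item
If \eqref{e:diss} holds with $\mathscr S$ in place of $\mathscr R$,
then $\Phi(T)\leq\mu$ for every network $T$ with activation functions
in $\mathscr S$ and certificate at most $\gamma$.
\end{enumerate}
\end{proposition}

Because the depth is free, small subclasses of $\mathscr R$ are as
expressive as $\mathscr R$ itself. A related factorization of
piecewise affine functions appears in \cite[Section~4.1]{Neum23}.

\begin{proposition}
\label{p:3}
On $[0,1]^N$, every proximal network is a uniform limit of proximal
networks with the same certificate, which can be chosen to satisfy
either of the following:
\begin{enumerate}
\item
The last activation function is $\Id$ and all the others are $\soft$.
\item
All the activation functions are $\alpha$-averaged, for a prescribed
$\alpha\in\left]0,1/2\right]$.
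\end{enumerate}
\end{proposition}

\section{Lower bounds on the certificate}
\label{sec:4}

In this section, $T\colon\RR^2\to\RR$ is a proximal network with
certificate $\vartheta$, and $\eps>0$ is such that $|T-\mx|\leq\eps$
on $[0,1]^2$. Our main lower bound requires nothing more.

\begin{theorem}
\label{t:1}
Let $d\geq 1$ be an integer such that $8\eps\leq 2^{-d(d+1)/2}$. Then
\begin{equation}
\vartheta\geq\frac{2^d-1}{2d+1}.
\end{equation}
\end{theorem}

For the usual activation functions, Example~\ref{ex:1} has the optimal
order.

\begin{theorem}
\label{t:2}
Suppose that $\eps\leq 1/8$ and that all the activation functions of
$T$ lie in $\mathscr S$. Then $\vartheta\geq 1/(64\eps)$.
\end{theorem}

A power of $1/\eps$ is also unavoidable when the depth is fixed.

\begin{proposition}
\label{p:4}
Suppose that $T$ has $m$ layers. Then
$\vartheta\geq\lfloor(4\eps)^{-1/m}\rfloor/(2m)$.
\end{proposition}

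\begin{remark}
These bounds apply to every Lipschitz estimate which remains valid
when the activation functions are replaced by $\Id$, up to a factor
$\sqrt2$ if the Euclidean norm is used. This includes the product of
the norms of the weight matrices, the constants $\theta_m$ and
$\vartheta_m$ of \cite{Comb20}, and the estimates of
\cite{Fazl19,Syed25,Xusi24} for slopes in $[0,1]$. They do not concern
the smallest Lipschitz constant of $T$, which is at most $2$ in
Example~\ref{ex:1}.
\end{remark}

\section{Networks with small certificates}
\label{sec:5}

\subsection{Proximal activation functions}

A \emph{lattice polynomial of height at most $t$} is a function on
$\RR^N$ given by a formula in the coordinates which involves at most
$t$ nested binary maxima and minima. Every order statistic is a
lattice polynomial, and max-pooling over $N$ inputs has height at most
$\lceil\log_2N\rceil$.

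\begin{theorem}
\label{t:3}
Let $f$ be a lattice polynomial of height at most $t$ and let
$d\geq 1$ be an integer. Then
\begin{equation}
\Gamma_{1/2}\big(f,4\cdot 3^{-d(d+1)/2}\big)\leq 4d\,(2d)^t\,3^d.
\end{equation}
\end{theorem}

Together, Theorems~\ref{t:1} and~\ref{t:3} answer the question raised
in the Introduction.

\begin{corollary}
\label{c:1}
Let $\alpha\in\left]0,1/2\right]$, let $N\geq 2$, and let
$f\colon[0,1]^N\to\RR$. Then the following hold as $\eps\downarrow 0$,
with implied constants which depend only on $f$:
\begin{enumerate}
\item
If $f$ is an order statistic, then
\begin{equation}
\Gamma_\alpha(f,\eps)\geq
\exp\Big(\sqrt{2\ln 2\,\ln(1/\eps)}-O\big(\ln\ln(1/\eps)\big)\Big).
\end{equation}
\item
If $f$ is increasing, continuous, and piecewise affine, in particular
if it is an order statistic, then
\begin{equation}
\Gamma_\alpha(f,\eps)\leq
\exp\Big(\sqrt{2\ln 3\,\ln(1/\eps)}+O\big(\ln\ln(1/\eps)\big)\Big).
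\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
Corollary~\ref{c:1} covers max-pooling, the median, and each component
of the sorting operator, all of which appear in
\cite[Section~3.2]{Comb20}. By Proposition~\ref{p:3}(i), it remains
true when every hidden neuron is a soft thresholder. Thus one fixed
proximity operator improves on the whole class $\mathscr S$ by a
factor $\eps^{-1+o(1)}$ in the approximation of $\mx$.
\end{remark}

\subsection{Nonmonotone activation functions}

\begin{proposition}
\label{p:5}
Let $\alpha\in\left]1/2,1\right]$. Then
\begin{equation}
\frac{1}{2(2\alpha-1)}\leq\Gamma_\alpha(\mx,0)\leq
2+\frac{1}{2\alpha-1}.
\end{equation}
\end{proposition}

\begin{remark}
For given weights, the constants of \cite{Comb20} increase with
$\alpha$, which speaks in favor of proximal activation functions
\cite[Remark~4.6]{Comb20}. For a given target and nonnegative weights,
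the comparison can be reversed: $\Gamma_\alpha(\mx,\eps)$ remains
bounded as $\eps\downarrow 0$ if and only if $\alpha>1/2$.
\end{remark}

\section{Conclusion}

The optimal certificate available for positively weighted networks
cannot be kept bounded when max-pooling is rebuilt from separable
proximal layers. We have determined its order of growth for
convex-concave activation functions, and that of its logarithm for
general proximal ones. Two points are left open. The first is the
exact constant in the exponent, between $\sqrt{2\ln 2}$ and
$\sqrt{2\ln 3}$. The second concerns strict convex combinations of the
maximum and the average, to which our upper bound applies but our
lower bounds do not.

\appendix
\section{Technical lemmas}

\subsection{Lemmas for the lower bounds}

\begin{notation}
\label{n:1}
Let $N=2$ and $\gamma>0$. For an interval $I=[p,q]\subset[0,1]$ of
length $|I|$ and for $F\in\gamma\CC$, set
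\begin{equation}
\begin{cases}
\fa_I(F)=F(q,0)-F(p,p)\\
\fb_I(F)=F(0,q)-F(p,p)\\
\fc_I(F)=F(q,q)-F(p,p)
\end{cases}
\quad\text{and}\quad
\begin{cases}
\fz_I=\fa_I+\fb_I-\fc_I\\
\fm_I=\min\{\fa_I^+,\fb_I^+\}.
\end{cases}
\end{equation}
The functionals $\fa_I$, $\fb_I$, $\fc_I$, and $\fz_I$ are linear.
Since the elements of $\gamma\CC$ are increasing and
$\gamma$-Lipschitzian,
\begin{equation}
\label{e:basic}
\max\{\fa_I,\fb_I\}\leq\fc_I\leq\gamma|I|,\qquad
\fz_I\leq\fm_I\leq\fc_I,\qquad\text{and}\qquad
I\subset J\;\Rightarrow\;\fm_I\leq\fm_J.
\end{equation}
A \emph{splitting} is a triple $(G,F,H)$ in which $G\in\gamma\CC$,
$F=\varrho\circ G$ for some $\varrho\in\mathscr R$, and $H=G-F$. In
this case $H=(\Id-\varrho)\circ G\in\gamma\CC$ and, for all $x$ and
$y$ in $\RR^2$,
\begin{equation}
\label{e:order}
F(x)>F(y)\quad\Rightarrow\quad G(x)>G(y)\quad\Rightarrow\quad
H(x)\geq H(y).
\end{equation}
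A functional $Q\colon\gamma\CC\to\left[0,+\infty\right[$ is
\emph{admissible for $I$} if the following hold:
\begin{itemize}
\item[(A1)] $Q$ is convex.
\item[(A2)] $Q$ vanishes wherever $\fm_I$ does.
\item[(A3)] $Q(F)\leq Q(G)+\fm_I(H)$ for every splitting $(G,F,H)$.
\end{itemize}
The zero functional is admissible for every interval.
\end{notation}

\begin{lemma}
\label{l:1}
Let $Q$ be admissible for $I$ and define the convex functionals
\begin{equation}
\label{e:PUV}
P=(2Q+\fz_I)^+,\qquad U=2(Q+\fa_I^+),\qquad V=2(Q+\fb_I^+).
\end{equation}
Then the following hold:
\begin{enumerate}
\item
$P\leq\min\{U,V\}$. In addition, $U>0\Rightarrow\fa_I>0$ and
$V>0\Rightarrow\fb_I>0$.
\item
$U$ and $V$ are dissipative.
\item
$U(\gamma\xi_1)=V(\gamma\xi_2)=2\gamma|I|$ and
$U(\gamma\xi_2)=V(\gamma\xi_1)=0$.
\item
$P(F)\leq P(G)+\fc_I(H)$ for every splitting $(G,F,H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
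(i): This follows from \eqref{e:basic} and (A2).

(ii): Let $(G,F,H)$ be a splitting. By \eqref{e:order}, $\fa_I(F)$ and
$\fa_I(H)$ cannot have opposite signs. Hence
$\fa_I^+(F)=\fa_I^+(G)-\fa_I^+(H)\leq\fa_I^+(G)-\fm_I(H)$. Adding (A3)
yields $U(F)\leq U(G)$. The argument for $V$ is the same.

(iii): We have $\fa_I(\gamma\xi_1)=\gamma|I|$ and
$\fb_I(\gamma\xi_1)=-\gamma p\leq 0$, so that $Q(\gamma\xi_1)=0$ by
(A2). The case of $\gamma\xi_2$ is symmetric.

(iv): Since $\fc_I(H)\geq 0$, we may assume that $P(F)>0$. Then
$\fa_I(F)>0$ and $\fb_I(F)>0$ by (i). In turn, \eqref{e:order} gives
$\fa_I(H)\geq 0$ and $\fb_I(H)\geq 0$, and therefore
$2\fm_I(H)\leq\fz_I(H)+\fc_I(H)$. It follows from (A3) that
\begin{equation}
P(F)=2Q(F)+\fz_I(G)-\fz_I(H)\leq 2Q(G)+\fz_I(G)+\fc_I(H)
\leq P(G)+\fc_I(H),
\end{equation}
as claimed.
\end{proof}

The next lemma passes from one scale to the next.

\begin{lemma}
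\label{l:2}
Divide $J=[p,q]\subset[0,1]$ into $n$ intervals $I_l=[p_l,q_l]$ of
equal length, numbered from left to right. For every
$l\in\{1,\ldots,n\}$, let $Q_l$ be admissible for $I_l$ and define
$P_l$, $U_l$, and $V_l$ as in \eqref{e:PUV}. Set
\begin{equation}
\label{e:Theta}
\Theta=\max_{1\leq i,j\leq n}
\bigg(U_i+V_j+\sum_{l<\min\{i,j\}}P_l\bigg).
\end{equation}
Then the following hold:
\begin{enumerate}
\item
$\Theta\geq\sum_{l=1}^n(2Q_l+\fz_{I_l})$.
\item
For every $F\in\gamma\CC$, the maximum which defines $\Theta(F)$ is
attained at a pair $(i,j)$ such that either $\min\{i,j\}=1$, or else
$\fa_{I_i}(F)>0$ and $\fb_{I_j}(F)>0$.
\item
$(\Theta-2\gamma|J|/n)^+$ is admissible for $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Take $i=j=n$ and use $U_n\geq P_n$.

(ii): Choose a maximizing pair with $i+j$ minimal, and suppose that
$r=\min\{i,j\}>1$. If $U_i(F)=0$, then, as $U_{r-1}\geq P_{r-1}$, the
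pair $(r-1,j)$ is also maximizing, which contradicts minimality. Thus
$U_i(F)>0$ and, likewise, $V_j(F)>0$. We conclude by
Lemma~\ref{l:1}(i).

(iii): Property (A1) is clear. Next, Lemma~\ref{l:1}(ii)--(iii) and
Proposition~\ref{p:2}(i) imply that $U_i+V_j\leq 2\gamma|J|/n$ on
$\gamma\CC$, for all $i$ and $j$. Hence, if
$\Theta(F)>2\gamma|J|/n$, then $P_l(F)>0$ for some $l$, and
Lemma~\ref{l:1}(i) yields $\fm_J(F)\geq\fm_{I_l}(F)>0$. This proves
(A2).

To prove (A3), let $(G,F,H)$ be a splitting, let $(i,j)$ be the pair
provided by (ii) for $F$, and set $r=\min\{i,j\}$. By
Lemma~\ref{l:1}(ii) and~(iv),
\begin{equation}
\label{e:step}
\Theta(F)\leq\Theta(G)+\sum_{l<r}\fc_{I_l}(H)
=\Theta(G)+H(p_r,p_r)-H(p,p).
\end{equation}
If $r=1$, the last difference is zero. If $r>1$, then
$F(q_i,0)>F(p_i,p_i)$, and \eqref{e:order} gives
\begin{equation}
H(q,0)\geq H(q_i,0)\geq H(p_i,p_i)\geq H(p_r,p_r).
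\end{equation}
In the same way, $H(0,q)\geq H(p_r,p_r)$. In both cases,
$H(p_r,p_r)-H(p,p)\leq\fm_J(H)$, and (A3) follows from \eqref{e:step}.
\end{proof}

\subsection{Lemmas for the upper bound}

For $F\colon\RR^N\to\RR$, let $\kappa(F)\in[0,+\infty]$ be the infimum
of the certificates of the proximal networks which realize $F$. By
Proposition~\ref{p:1},
$\kappa(F)=\inf\{\gamma>0\mid F\in\gamma\CC\}$.

\begin{lemma}
\label{l:3}
For functions on which $\kappa$ is finite, the following hold:
\begin{enumerate}
\item
$\kappa(\lambda F+\mu G)\leq\lambda\kappa(F)+\mu\kappa(G)$ for all
$\lambda\geq 0$ and $\mu\geq 0$.
\item
$\kappa(\varrho\circ F)\leq\kappa(F)$ for every
$\varrho\in\mathscr R$. In particular, adding a constant does not
change $\kappa$.
\item
$\kappa(F(G_1,\ldots,G_N))\leq\kappa(F)\max_l\kappa(G_l)$.
\item
$\kappa(-F(c-\cdot))=\kappa(F)$ for every $c\in\RR^N$.
\end{enumerate}
\end{lemma}
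\begin{proof}
Items (i) and (ii) hold because $\CC$ is convex and each $\gamma\CC$
is stable under composition with $\mathscr R$. For (iii), bring
networks for $G_1,\ldots,G_N$ to a common depth with identity layers,
place them side by side, and feed them into a network for $F$. For
(iv), replace each activation function $\varrho$ by
$-\varrho(-\,\cdot)$ and each bias by its opposite. This realizes
$-F(-\,\cdot)$ with the same weights, and the translation is absorbed
in the first bias.
\end{proof}

\begin{lemma}
\label{l:4}
Let $(t_l)_{l\in\mathbb Z}$ be a strictly increasing arithmetic
progression and let $s>0$. Then there exists $\varrho\in\mathscr R$
such that
\begin{equation}
(\forall l\in\mathbb Z)(\forall u\in[t_l-s,t_{l+1}])\quad
\varrho(u+sl)=\max\{u,t_l\}.
\end{equation}
\end{lemma}
\begin{proof}
The intervals $[t_l+s(l-1),t_{l+1}+sl]$ are consecutive and cover
$\RR$. On the $l$th one, set $\varrho(w)=\max\{w-sl,t_l\}$. This
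function has slopes $0$ and $1$ and takes the values $t_l$ and
$t_{l+1}$ at the endpoints. The pieces therefore join continuously.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{p:1}}
Let $F_{i,k}$ be the function computed by neuron $k$ of layer $i$, and
let $\gamma_{i,k}$ be the $k$th entry of $W_i\cdots W_1\one$, with
$F_{0,k}=\xi_k$ and $\gamma_{0,k}=1$. We show by induction on
$i\geq 1$ that $F_{i,k}\in\gamma'\CC_i$ for every $\gamma'>0$ such
that $\gamma'\geq\gamma_{i,k}$. If $\gamma_{i,k}=0$, no path of
nonzero weights joins an input to the neuron, so that $F_{i,k}$ is
constant and the claim holds. Otherwise, let $(w_l)_l$ be the $k$th
row of $W_i$. Since $\gamma_{i,k}=\sum_lw_l\gamma_{i-1,l}$,
\begin{equation}
G=\sum_{l\colon\gamma_{i-1,l}>0}
\frac{w_l\gamma_{i-1,l}}{\gamma_{i,k}}\,
\frac{F_{i-1,l}}{\gamma_{i-1,l}}\in\conv\CC_{i-1}.
\end{equation}
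As $F_{i,k}=\varrho_{i,k}(\gamma_{i,k}G+c)$ for some $c\in\RR$, the
claim follows from \eqref{e:scale}.

Conversely, an element of $\gamma\CC_m$ has the form
$\varrho\circ\sum_l\omega_lF_l$, where the sum is a convex combination
of elements of $\gamma\CC_{m-1}$. If $m=1$, this is a single neuron
with certificate $\gamma$. If $m>1$, we argue by induction: place
networks for the functions $F_l$ side by side and add one neuron with
weights $(\omega_l)_l$.

\subsection{Proof of Proposition~\ref{p:2}}
(i): The inequality $\Phi\leq\mu$ holds on $\gamma\CC_0$. It passes
from $\gamma\CC_{i-1}$ to its convex hull by convexity, and then to
$\gamma\CC_i$ by \eqref{e:diss}.

(ii): The first part of the proof of Proposition~\ref{p:1} uses only
constants and transforms \eqref{e:scale} of the activation functions
of $T$. We may therefore repeat the proof of (i) with $\mathscr S$ in
place of $\mathscr R$ in \eqref{e:C}.

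\subsection{Proof of Proposition~\ref{p:3}}
If the activation functions are replaced by elements of $\mathscr R$
which converge to them uniformly on bounded sets, the networks
converge uniformly on $[0,1]^N$. We may thus assume that each
activation function $\varrho$ has finitely many affine pieces, with
slope $1$ on the unbounded ones, and that its slopes lie in $\{0,1\}$
in case (i) and in $\left]0,1\right]$ in case (ii).

In case (i), collapsing the flat pieces one at a time expresses
$\varrho$ as a composition of translations and of functions
$\tau\soft(\cdot/\tau)$ with $\tau>0$. In case (ii), set
$\varrho_s\colon u\mapsto\int_0^u(\varrho')^s$. Then
$\varrho-\varrho(0)$ is the composition of the functions
$\varrho_{j/n}\circ\varrho_{(j-1)/n}^{-1}$ for $1\leq j\leq n$. Their
slopes are the $n$th roots of those of $\varrho$, and they lie in
$[1-2\alpha,1]$ for $n$ large.

Now replace each neuron by the corresponding chain of neurons, and add
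a last affine layer. The scaling factors cancel along each chain, so
that the certificate is unchanged. The chains are brought to a common
length with identity functions, which coincide on a bounded interval
with $\soft(\cdot+c)+1-c$ for $c$ large.

\subsection{Proof of Theorem~\ref{t:1}}
Let $\gamma>\vartheta$, so that $T\in\gamma\CC$. For every interval
$I\subset[0,1]$, the four values of $T$ which enter $\fz_I(T)$ are
within $\eps$ of those of $\mx$. Hence
\begin{equation}
\label{e:zT}
\fz_I(T)\geq|I|-4\eps.
\end{equation}
Set $\mathscr I_d=\{[0,1]\}$. For $k=d-1,\ldots,0$, obtain
$\mathscr I_k$ by dividing each interval of $\mathscr I_{k+1}$ into
$n_k=2^{d-k}$ equal parts. Each $\mathscr I_k$ has at most
$2^{d(d+1)/2}$ members, and \eqref{e:zT} implies that
$\sum_{I\in\mathscr I_k}\fz_I(T)\geq 1/2$.

Set $Q_I=0$ for every $I\in\mathscr I_0$. Recursively, for every
$J\in\mathscr I_{k+1}$, let $Q_J$ be the admissible functional which
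Lemma~\ref{l:2}(iii) produces from those of its $n_k$ parts. Set
$\sigma_k=\sum_{I\in\mathscr I_k}Q_I(T)$. Then $\sigma_0=0$ and, by
Lemma~\ref{l:2}(i),
\begin{equation}
\sigma_{k+1}\geq 2\sigma_k+\frac12-\frac{2\gamma}{n_k}.
\end{equation}
Consequently,
\begin{equation}
\sigma_d\geq\sum_{k=0}^{d-1}2^{d-1-k}
\Big(\frac12-\frac{2\gamma}{2^{d-k}}\Big)=\frac{2^d-1}{2}-d\gamma.
\end{equation}
On the other hand, let $U$ and $V$ be associated with $Q_{[0,1]}$ by
\eqref{e:PUV}. Lemma~\ref{l:1}(ii)--(iii) and Proposition~\ref{p:2}(i)
give $4\sigma_d\leq U(T)+V(T)\leq 2\gamma$. Altogether,
$(2d+1)\gamma\geq 2^d-1$. It remains to let
$\gamma\downarrow\vartheta$.

\subsection{Proof of Theorem~\ref{t:2}}
Let $\gamma>\vartheta$ and set $n=\lfloor 1/(8\eps)\rfloor$, so that
$n\geq 1/(16\eps)$. Define $\Theta$ by \eqref{e:Theta} with $J=[0,1]$
and $Q_1=\cdots=Q_n=0$. We show that
$\Theta(\varrho\circ G)\leq\Theta(G)$ for every $G\in\gamma\CC$ and
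every $\varrho\in\mathscr S$.

First, suppose that $\varrho=\proj_C$ for some nonempty closed
interval $C$. Set $F=\varrho\circ G$ and let $(i,j)$ be as in
Lemma~\ref{l:2}(ii). Since $U_i$ and $V_j$ are dissipative, it is
enough to show that $\fz_{I_l}(F)\leq\fz_{I_l}(G)$ whenever
$l<\min\{i,j\}$ and $\fz_{I_l}(F)>0$. For such an index,
\begin{equation}
\inf C\leq F(p_l,p_l)<F(q_l,0)\leq F(q_l,q_l)\leq F(p_i,p_i)
<F(q_i,0)\leq\sup C,
\end{equation}
and the same holds with $F(0,q_l)$ in place of $F(q_l,0)$. Thus
$F(q_l,0)$, $F(0,q_l)$, and $F(q_l,q_l)$ lie in the interior of $C$,
and $G=F$ at these three points. Moreover, $F(p_l,p_l)<\sup C$ forces
$G(p_l,p_l)\leq F(p_l,p_l)$. This gives the desired inequality.

Now let $\varrho\in\mathscr S$. For $s\in\left]0,1\right[$, the set
$\{\varrho'>s\}$ coincides up to a null set with a nonempty closed
interval $C_s$, possibly a singleton. By Fubini's theorem,
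\begin{equation}
\varrho=\varrho(0)+\int_0^1\big(\proj_{C_s}-\proj_{C_s}0\big)\,ds.
\end{equation}
The functional $\Theta$ is a continuous convex function of finitely
many values of its argument, and it is unaffected by additive
constants. Jensen's inequality therefore yields
$\Theta(\varrho\circ G)\leq\Theta(G)$.

Finally, $\Theta(\gamma\xi_1)=\Theta(\gamma\xi_2)=2\gamma/n$ by
Lemma~\ref{l:1}(i) and~(iii). Hence \eqref{e:zT}, Lemma~\ref{l:2}(i),
and Proposition~\ref{p:2}(ii) give
$1/2\leq 1-4\eps n\leq\Theta(T)\leq 2\gamma/n$. Thus
$\gamma\geq n/4\geq 1/(64\eps)$.

\subsection{Proof of Proposition~\ref{p:4}}
Let $\gamma>\vartheta$ and set $n=\lfloor(4\eps)^{-1/m}\rfloor$, which
we may assume to be nonzero. Let $\mathscr J_i$ be the division of
$[0,1]$ into $n^i$ equal intervals, and set
$\Psi_i=\sum_{I\in\mathscr J_i}\fm_I$. We claim that
$\Psi_i\leq i\gamma/n$ on $\gamma\CC_i$. This is clear for $i=0$.
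Assume that it holds for $i-1$. Since $\Psi_i$ is dissipative, it
suffices to bound $\Psi_i(G)$ for $G\in\conv(\gamma\CC_{i-1})$.

Consider the intervals $J=[p,q]\in\mathscr J_{i-1}$ which contain some
$I\in\mathscr J_i$ with $\fm_I(G)>0$. For each of them, let
$I'=[p',q']$ be the last such $I$, and set $J'=[p,q']$. It follows
from \eqref{e:basic} that
$\fm_{I'}(G)\leq\fz_{I'}(G)+\gamma n^{-i}$ and that
\begin{equation}
\label{e:depth}
\sum_{I\in\mathscr J_i,\;I\subset J}\fm_I(G)\leq
G(p',p')-G(p,p)+\fm_{I'}(G)\leq\fz_{J'}(G)+\gamma n^{-i}.
\end{equation}
With the intervals $J'$ now fixed, the functional $\sum_J\fz_{J'}$ is
linear and bounded above by $\Psi_{i-1}$. It is thus at most
$(i-1)\gamma/n$ on $\gamma\CC_{i-1}$, and hence at $G$. Summing
\eqref{e:depth} over $J$ proves the claim. Since $T\in\gamma\CC_m$, we
obtain $1/2\leq 1-2\eps n^m\leq\Psi_m(T)\leq m\gamma/n$.

\subsection{Proof of Theorem~\ref{t:3}}

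\paragraph{Step 1: A grid with gaps at $d$ scales.}
For $0\leq k\leq d$, set $n_k=3^{d-k}$ and $L_k=n_0\cdots n_{k-1}$,
with $L_0=1$. Set $L=L_d=3^{d(d+1)/2}$ and $\VV=\{0,\ldots,L-1\}$. For
every nonzero $v\in\VV$, there is a unique pair $(k,i)$ such that
\begin{equation}
0\leq k<d,\qquad 1\leq i<n_k,\qquad\text{and}\qquad
v\equiv iL_k\pmod{L_{k+1}}.
\end{equation}
We call it the \emph{type} of $v$. Each type occurs $L/L_{k+1}$ times,
and the number of integers of type $(k,i)$ in $\{1,\ldots,v\}$ is
\begin{equation}
\label{e:g}
g_{k,i}(v)=\big\lfloor(v-iL_k)/L_{k+1}\big\rfloor+1.
\end{equation}
In particular,
\begin{equation}
\label{e:g2}
\sum_{(k,i)}g_{k,i}(v)=v\quad\text{and}\quad
\lfloor v/L_{k+1}\rfloor\leq g_{k,i}(v)\leq
\lfloor v/L_{k+1}\rfloor+1.
\end{equation}
Define integer nodes by $e_0=0$ and $e_v=e_{v-1}+L_k$ if $v$ has type
$(k,i)$. Then $e_{L-1}=\sum_{k<d}(n_k-1)L/n_k\leq dL$. For
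$Z\colon\VV^N\to\RR$, set
\begin{equation}
\overline\kappa(Z)=\inf\big\{\kappa(F)~\big|~
(\forall v\in\VV^N)\;\;F(e_{v_1},\ldots,e_{v_N})=Z(v)\big\}.
\end{equation}
This functional inherits properties (i) and (ii) of Lemma~\ref{l:3}.
For $X\colon\VV^N\to\VV$, set
\begin{equation}
\nu(X)=\max_{(k,i)}L_k\,\overline\kappa(g_{k,i}\circ X).
\end{equation}
The piecewise affine interpolant of $e_v\mapsto L_kg_{k,i}(v)$ has
slopes $0$ and $1$. Hence $\nu(X)\leq 1$ when $X$ is a coordinate.

\paragraph{Step 2: Maxima.}
Let $X$ and $Y$ map $\VV^N$ to $\VV$, suppose that
$\lambda=\nu(X)+\nu(Y)$ is finite, and set $M=\max\{X,Y\}$. We show
that
\begin{equation}
\label{e:nu}
\nu(M)\leq d\lambda.
\end{equation}
Set $\gamma_k=L_{k+1}\max_i\overline\kappa(g_{k,i}\circ M)$, and write
$M=\sum_{j<d}M_jL_j$ with digits $M_j\in\{0,\ldots,n_j-1\}$. Fix a
type $(k,i)$ and set $g=g_{k,i}$. For $k\leq j<d$ and $0\leq h<n_j$,
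define
\begin{equation}
\pi_{j,h}=L_{j+1}\lfloor M/L_{j+1}\rfloor+L_j\min\{M_j,h\}
\quad\text{and}\quad
Z_{j,h}=\max\{L_{k+1}g(X),\pi_{j,h}\}.
\end{equation}
Then $Z_{d-1,0}=L_{k+1}g(X)$, and $Z_{j,n_j-1}=Z_{j-1,0}$ for $j>k$.

Let $j>k$ and $h\geq 1$, and let us pass from $Z_{j,h-1}$ to
$Z_{j,h}$ with one neuron. Set $H=g_{j,h}(M)$ and
$t_l=(l-1)L_{j+1}+hL_j$ for $l\in\mathbb Z$. By \eqref{e:g},
$t_H\leq M<t_{H+1}$. At the points where $M_j\geq h$, we have
$t_H=\pi_{j,h}=\pi_{j,h-1}+L_j$. At the other points,
$t_H<\pi_{j,h-1}=\pi_{j,h}$. In both cases,
\begin{equation}
Z_{j,h}=\max\{Z_{j,h-1},t_H\}\quad\text{and}\quad
Z_{j,h-1}\geq t_H-L_j.
\end{equation}
Furthermore, $t_{H+1}$ is a multiple of $L_{k+1}$ which exceeds $M$.
Since $\pi_{j,h-1}\leq M$, we derive from \eqref{e:g2} that
\begin{equation}
Z_{j,h-1}\leq L_{k+1}\big(\lfloor M/L_{k+1}\rfloor+1\big)
\leq t_{H+1}.
\end{equation}
Lemma~\ref{l:4} with $s=L_j$ now provides $\varrho\in\mathscr R$ such
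that $Z_{j,h}=\varrho(Z_{j,h-1}+L_jH)$. Therefore
$\overline\kappa(Z_{j,h})\leq\overline\kappa(Z_{j,h-1})+\gamma_j/n_j$.
Chaining these inequalities, we obtain
\begin{equation}
\label{e:Z}
\overline\kappa(Z_{k,0})\leq n_k\nu(X)+\sum_{k<j<d}\gamma_j.
\end{equation}

Set $Z=Z_{k,0}/L_{k+1}=\max\{g(X),\lfloor M/L_{k+1}\rfloor\}$, and
define $Z'$ in the same way from $Y$. By \eqref{e:g2}, at every point,
$Z$ and $Z'$ lie in $\{g(M)-1,g(M)\}$ and one of them equals $g(M)$.
Hence $g(M)=\lceil(Z+Z')/2\rceil$. The piecewise affine interpolant of
$\mathbb Z\ni u\mapsto\lceil u/2\rceil$ lies in $\mathscr R$, so that
\eqref{e:Z} and its counterpart for $Y$ yield
\begin{equation}
\gamma_k\leq n_k\lambda+2\sum_{k<j<d}\gamma_j.
\end{equation}
The sums $S_k=\sum_{k\leq j<d}\gamma_j$ thus satisfy $S_d=0$ and
$S_k\leq n_k\lambda+3S_{k+1}$. As $n_k=3n_{k+1}$, this reads
$S_k/n_k\leq\lambda+S_{k+1}/n_{k+1}$. Hence
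$\gamma_k/n_k\leq d\lambda$ for every $k<d$, which is \eqref{e:nu}.

\paragraph{Step 3: Minima.}
If $v$ has type $(k,i)$, then $L-v$ has type $(k,n_k-i)$.
Consequently, for every $v\in\VV$,
\begin{equation}
\label{e:sym}
e_{L-1-v}=e_{L-1}-e_v\quad\text{and}\quad
g_{k,i}(L-1-v)=L/L_{k+1}-g_{k,n_k-i}(v).
\end{equation}
Set $X^\circ\colon v\mapsto L-1-X((L-1)\one-v)$. Then \eqref{e:sym}
and Lemma~\ref{l:3}(iv) give $\nu(X^\circ)=\nu(X)$. Since
$(\min\{X,Y\})^\circ=\max\{X^\circ,Y^\circ\}$, \eqref{e:nu} also holds
for $\min\{X,Y\}$.

By induction on the height, $\nu(f|_{\VV^N})\leq(2d)^t$. Since
$n_k/L_k\leq 3^{-k}$ for $k\geq 1$, \eqref{e:g2} yields
\begin{equation}
\label{e:grid}
\overline\kappa(f|_{\VV^N})\leq(2d)^t\sum_{k<d}\frac{n_k-1}{L_k}
<(2d)^t3^d.
\end{equation}

\paragraph{Step 4: From the grid to the cube.}
By \eqref{e:grid}, there exists $F$ such that
$\kappa(F)\leq(2d)^t3^d$ and $F(e_{v_1},\ldots,e_{v_N})=f(v)$ on
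$\VV^N$. By Lemma~\ref{l:3}(iii), we may replace $F$ by its
composition with the projection onto $[0,e_{L-1}]^N$. Let $r$ be the
piecewise affine interpolant of $e_v\mapsto v$, extended to $\RR$ by
constants. Now $F$ is increasing, and $f$ commutes with the
componentwise application of any increasing function. Hence $F(x)$
lies between $\lfloor r(f(x))\rfloor$ and $\lceil r(f(x))\rceil$, and
\begin{equation}
\label{e:err}
(\forall x\in\RR^N)\quad|F(x)-r(f(x))|\leq 1.
\end{equation}
Set $K=dL$ and $\Sigma=\sum_{u=-K}^Kr(\cdot+u)$. The derivative of $r$
is constant between consecutive integers, vanishes outside $[0,K]$,
and has integral $L-1$. Therefore $\Sigma(s)=\Sigma(0)+(L-1)s$ for
every $s\in[0,K]$. Define
\begin{equation}
T\colon x\mapsto\frac{1}{K(L-1)}
\bigg(\sum_{u=-K}^KF(Kx+u\one)-\Sigma(0)\bigg).
\end{equation}
We have $f(Kx+u\one)=Kf(x)+u$ and $K\geq L\geq 3$. Thus \eqref{e:err}
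and Lemma~\ref{l:3} give
\begin{equation}
\sup_{x\in[0,1]^N}|Tx-f(x)|\leq\frac{2K+1}{K(L-1)}\leq\frac4L
\quad\text{and}\quad
\kappa(T)\leq\frac{2K+1}{L-1}\,\kappa(F)\leq 4d\,(2d)^t3^d,
\end{equation}
which completes the proof.

\subsection{Proof of Corollary~\ref{c:1}}
By Proposition~\ref{p:3}(ii),
$\Gamma_{1/2}(f,\eps)\leq\Gamma_\alpha(f,\eps)\leq
\Gamma_{1/2}(f,\eps/2)$. We may therefore assume that $\alpha=1/2$.

(i): Let $f$ be the $k$th smallest coordinate. Freezing inputs does
not increase the certificate. If $k\geq 2$, freezing $k-2$ inputs at
$0$ and $N-k$ inputs at $1$ turns $f$ into $\mx$. If $k=1$, then
$1-f(\one-\cdot)$ is the largest coordinate, and Lemma~\ref{l:3}(iv)
brings us back to the previous case. Now apply Theorem~\ref{t:1} with
the largest possible $d$, which is $\sqrt{2\log_2(1/\eps)}+O(1)$.

(ii): For a lattice polynomial, apply Theorem~\ref{t:3} with the
smallest $d$ such that $4\cdot 3^{-d(d+1)/2}\leq\eps$, which is
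$\sqrt{2\log_3(1/\eps)}+O(1)$. In general, a continuous function with
finitely many affine pieces on a closed convex domain is a lattice
polynomial in these pieces \cite{Ovch02}. Here the pieces have
nonnegative gradients, so that $\kappa$ is finite on them. After an
increasing affine change of the output, they map $[0,1]^N$ into
$[0,1]$. The result then follows from Lemma~\ref{l:3}(iii).

\subsection{Proof of Proposition~\ref{p:5}}
Set $\beta=2\alpha-1$. The function $\varrho=-\beta\Id$ is
$\alpha$-averaged and
$\mx(\xi_1,\xi_2)=\xi_2+(\xi_1+\beta^{-1}\varrho(\xi_2))^+$. This
proves the upper bound.

For the lower bound, consider a network conforming to Model~\ref{m:1}
with $N=2$. Let $F=\varrho\circ G$ be the function computed by a
neuron of layer $i$, where $\varrho$ is its activation function, and
let $\gamma$ be the corresponding entry of $W_i\cdots W_1\one$. Since
$[-\beta,1]$ is stable under products, induction on $i$ shows that the
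difference quotients of $G$ in each variable lie in
$[-\beta\gamma,\gamma]$. Set
\begin{equation}
\Delta_{s,h}F=F(s+h,s)+F(s,s+h)-F(s+h,s+h)-F(s,s).
\end{equation}
We claim that, for almost every $s\in\RR$,
\begin{equation}
\label{e:ae}
\limsup_{h\downarrow 0}\,|\Delta_{s,h}F|/h\leq 2\beta\gamma.
\end{equation}
By induction on $i$ and the linearity of $\Delta_{s,h}$, we may assume
that $G$ satisfies \eqref{e:ae}. Set $D\colon s\mapsto G(s,s)$. The
derivative of a Lipschitzian function vanishes almost everywhere on
the preimage of a null set \cite{Serr69}. Hence, for almost every $s$,
either $\varrho$ is differentiable at $D(s)$ or $D'(s)=0$. In the
first case, $\Delta_{s,h}F=\varrho'(D(s))\Delta_{s,h}G+o(h)$, and
\eqref{e:ae} follows. In the second case, $D(s+h)=D(s)+o(h)$, while
$G(s+h,s)$ and $G(s,s+h)$ lie in
$[D(s)-\beta\gamma h,D(s+h)+\beta\gamma h]$. Since $\varrho$ is
nonexpansive, \eqref{e:ae} follows again.

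If $T=\mx$ on $[0,1]^2$, then $\Delta_{s,h}T=h$ whenever
$0\leq s<s+h\leq 1$, and \eqref{e:ae} gives $2\beta\vartheta\geq 1$.

\end{document}
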